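\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hg}{\widehat{\nabla}\Phi}

\title{\bfseries Natural Hypergradient Descent:\\ A Short Convergence Proof from One Moment Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Chen, Zhang and Mou introduced Natural Hypergradient Descent (NHGD) for bilevel optimization. They showed that $K$ outer iterations of $T$ inner steps each bring the average squared hypergradient down to $\cO(1/K+\log(KT/\delta)/T)$ with probability $1-\delta$. We give a short, self-contained proof under the same assumptions and stepsizes. It is a mean-square argument carried out in $L^r$, using a known substitute for the Pythagorean identity whose proof takes a few lines. It needs no moment-generating functions, no matrix concentration and no recursion between outer iterations. It also gives the better rate $\cO(1/K+\log(e/\delta)/T)$, with explicit constants in which the dimension does not appear.
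\end{abstract}

\section{Introduction}
Many learning tasks tune a variable $v$ according to the performance of a model that is itself fitted by maximum likelihood. This leads to the bilevel problem
\[
\min_{v\in\R^{d_1}}\ \Phi(v):=f(v,\theta^*(v)),\qquad
\theta^*(v):=\argmin_{\theta\in\Theta}\ \ell(v,\theta),
\]
where $\Theta\subset\R^{d_2}$ is the closed ball of radius $R>0$ about the origin and
\[
\ell(v,\theta):=\E_{\xi\sim q}\,l(v,\theta,\xi),\qquad l(v,\theta,\xi):=-\log p(\xi;v,\theta)
\]
for a data distribution $q$ and a model density $p$. Let $H(v)$ and $J(v)$ be the values of $\nabla^2_{\theta,\theta}\ell$ and $\nabla^2_{\theta,v}\ell$ at $(v,\theta^*(v))$. The hypergradient is
\begin{equation}\label{eq:hypergrad}
\nabla\Phi(v)=\nabla_v f(v,\theta^*(v))-J(v)^\top H(v)^{-1}\nabla_\theta f(v,\theta^*(v)).
\end{equation}

For a well-specified model, $H(v)$ is the Fisher information matrix. \emph{Natural Hypergradient Descent} (NHGD), due to \citet{kong}, therefore replaces it by the empirical Fisher information matrix (EFIM) of the gradients that stochastic gradient descent (SGD) produces on the inner problem. Their main result, Theorem~2, is a high-probability convergence rate for NHGD. It rests on their Theorem~1, an error bound for the inverse EFIM. The proofs treat the SGD iterates, the matrix estimates and the outer loop by three different methods (see Table~\ref{tab:compare}). We ask:
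\begin{center}
\emph{Is one elementary estimate enough for all three?}
\end{center}

It is. Mean-square analyses are easy because squared $L^2$ norms add when the noise is conditionally centered. In $L^r$ this remains true as an inequality, with a factor $r-1$ on the noise. That single fact bounds each estimation error of an inner loop by $\cO(\sqrt{r/T})$ in $L^r$. The bounds hold for every starting point in $\Theta$, so the outer iterations can be treated separately and combined by the triangle inequality. Markov's inequality finishes the proof.

\paragraph{Contributions.}
\begin{enumerate}
\item \textit{A simpler proof.} We prove both theorems of \citet{kong} in three short steps each (Theorems~\ref{thm:hess} and~\ref{thm:main}). The two standard lemmas that we use are proved in Appendix~\ref{app:aux}.
\item \textit{Sharper bounds.} The logarithms of $K$, $T$, $d_1$ and $d_2$ disappear from the rates. The sample complexity becomes $\cO(\epsilon^{-2}\log(e/\delta))$, without a factor $\log(1/\epsilon)$.
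\end{enumerate}
One detail of the original statement needs correction. Its lower bound on $T$ is printed as independent of $K$, but the original proof requires $T=\Omega(\log K)$, as does ours. Remark~\ref{rem:threshold} explains why this is unavoidable for the exact EFIM inverse, and how a warm start recovers the printed condition.

\section{Related Works}
We know of no proof of the NHGD guarantees other than that of \citet{kong}. We share with it three standard steps: the descent inequality, the perturbation bound for an inverse, and the splitting of a trajectory average into a martingale and a bias. Table~\ref{tab:compare} lists what changes.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
 & \citet{kong} & This paper\\
\midrule
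SGD error & Moment-generating function recursion with a time-varying parameter; sub-Gaussian equivalences & Lemma~\ref{lem:pyth} and induction\\[2pt]
Trajectory averages & Matrix Azuma inequality, self-adjoint dilation, union bounds over inner steps & Lemma~\ref{lem:pyth} again\\[2pt]
Outer loop & Warm-start recursion coupled to $\nabla\Phi$, unrolled and absorbed into the descent inequality & Triangle inequality\\
\midrule
Rate & $1/K+\log(KT/\delta)/T$ & $1/K+\log(e/\delta)/T$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Hypergradient Descent}
The double-loop analysis and the smoothness of $\Phi$ go back to \citet{gw}. Later analyses, such as that of \citet{ji}, use warm starts and track the inner and outer errors jointly. \citet{grazzi} observed that this coupling can be avoided when the initial inner error is uniformly bounded, and obtained $\cO(\epsilon^{-2})$ complexity in expectation. Our treatment of the outer loop applies their observation to NHGD and to all moments. Their estimator uses independent samples for its different parts, whereas NHGD takes every part from one trajectory. The triangle inequality in $L^r$ is unaffected by this dependence.

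\subsection{Moment Bounds for SGD}
Lemma~\ref{lem:pyth} and its proof by a second derivative are known. The lemma expresses the $2$-smoothness of $L^r$ \citep{pinelis}; see \citet{rio} for real variables, and \citet{rx} and \citet[Proposition~4.3]{huang} for matrix versions. Its use for SGD is also known: \citet{li} apply it with constant stepsizes, and \citet{cwww} apply it to projected SGD. The induction in Lemma~\ref{lem:sgd} is the classical one of \citet{nem}. Other recent elementary routes to SGD-type tail bounds use auxiliary iterates \citep{chandak} or change the algorithm by batching \citep{zhu}. Finally, the EFIM along an SGD trajectory appears in the plug-in covariance estimator of \citet{cltz}. Our contribution is to show that Lemma~\ref{lem:pyth} suffices for the whole analysis of NHGD.

\section{Natural Hypergradient Descent Algorithm}\label{sec:alg}
We recall the algorithm in the form analyzed by \citet{kong}. Fix $v_1\in\R^{d_1}$ and $\theta_0^T\in\Theta$. Outer iteration $k=1,\dots,K$ has three parts.

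\paragraph{Inner SGD:} Set $\theta_k^0=\theta_{k-1}^T$. For $t=0,\dots,T-1$, draw a fresh sample $\xi_k^t\sim q$ and put
\[
g_k^t=\nabla_\theta l(v_k,\theta_k^t,\xi_k^t),\qquad
\theta_k^{t+1}=\Pi_\Theta(\theta_k^t-\eta_tg_k^t),
\]
where $\Pi_\Theta$ is the Euclidean projection.

\paragraph{Hessian inverse and cross-partial derivative:} Form
\[
I_k=\frac1T\sum_{t=0}^{T-1}g_k^t(g_k^t)^\top,\qquad A_k=I_k^{-1},\qquad
L_k=\frac1T\sum_{t=0}^{T-1}\nabla^2_{\theta,v}l(v_k,\theta_k^t,\xi_k^t).
\]
If $I_k$ is singular we set $A_k=0$, only so that the process can continue. Our theorems count this as a failure.

\paragraph{Outer update:} Put
\[
\hg(v_k)=\nabla_vf(v_k,\theta_k^T)-L_k^\top A_k\nabla_\theta f(v_k,\theta_k^T),\qquad
v_{k+1}=v_k-\alpha\hg(v_k).
\]

\section{Convergence Analysis}
We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm, so that $\|M\|\le|M|$. For a random vector or matrix, $\|X\|_r:=(\E|X|^r)^{1/r}$. We abbreviate $\theta^*(v_k)$, $H(v_k)$ and $J(v_k)$ to $\theta_k^*$, $H_k$ and $J_k$.

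The following assumptions are those of \citet{kong}. We need them only for $\theta\in\Theta$. As in that paper, $\Phi^*:=\inf\Phi$ is finite.

\begin{assumption}\label{as:l}
For each $\xi$, the loss $l(\cdot,\cdot,\xi)$ is $C^2$, has an $L$-Lipschitz gradient in $(v,\theta)$, and is $\mu$-strongly convex in $\theta$. In operator norm, $\nabla^2_{\theta,v}\ell$ and $\nabla^2_{\theta,\theta}\ell$ have Lipschitz constants $L_{\ell_{\theta,v}},L_{\ell_{\theta,\theta}}$ in $\theta$ and $\bar L_{\ell_{\theta,v}},\bar L_{\ell_{\theta,\theta}}$ in $v$.
\end{assumption}
\begin{assumption}\label{as:f}
The gradients $\nabla_vf$ and $\nabla_\theta f$ have Lipschitz constants $L_{f_v},L_{f_\theta}$ in $\theta$ and $\bar L_{f_v},\bar L_{f_\theta}$ in $v$. Also $|\nabla_\theta f|\le D_1$.
\end{assumption}
\begin{assumption}\label{as:unbiased}
The operators $\nabla_v$, $\nabla_\theta$, $\nabla^2_{\theta,v}$ and $\nabla^2_{\theta,\theta}$, applied to $l$, commute with $\E_{\xi\sim q}$.
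\end{assumption}
\begin{assumption}\label{as:noise}
$|\nabla_\theta l(v,\theta,\xi)-\nabla_\theta\ell(v,\theta)|\le C_1$ for all $v$, $\theta$ and $\xi$.
\end{assumption}
\begin{assumption}\label{as:spec}
$p(\cdot\,;v,\theta^*(v))=q$ for all $v$.
\end{assumption}

Define the constants
\begin{gather*}
\kappa:=L/\mu\ge1,\qquad G:=C_1+2LR,\qquad \tau:=(66\kappa G^2/\mu)^2,\\
L_v:=\bar L_{f_v}+\kappa L_{f_v}+\kappa(\bar L_{f_\theta}+\kappa L_{f_\theta})
+\frac{D_1}{\mu}\Bigl(\bar L_{\ell_{\theta,v}}+\kappa L_{\ell_{\theta,v}}+\kappa(\bar L_{\ell_{\theta,\theta}}+\kappa L_{\ell_{\theta,\theta}})\Bigr).
\end{gather*}
Throughout we use the original stepsizes
\[
\eta_t=\frac{4}{\mu(t+8\kappa^2)},\qquad \alpha=\frac1{4L_v}.
\]

The next two lemmas are proved in Appendix~\ref{app:aux}. The first collects classical facts from calculus, and the second is our probabilistic tool.

\begin{lemma}\label{lem:basic}
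Under Assumptions~\ref{as:l} and~\ref{as:unbiased}--\ref{as:spec}, we have $|\nabla_\theta l|\le G$, and at $\theta=\theta^*(v)$ we have $\nabla_\theta\ell=0$ and $\E[\nabla_\theta l\,\nabla_\theta l^\top]=H(v)$. If Assumption~\ref{as:f} also holds, then $\nabla\Phi$ is given by~\eqref{eq:hypergrad} and is $L_v$-Lipschitz.
\end{lemma}

\begin{lemma}\label{lem:pyth}
Let $X,Y$ be bounded random vectors in a Euclidean space with $\E[Y\mid X]=0$. Then, for every $r\ge2$,
\[
\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2 .
\]
\end{lemma}

We pass from moments to tails by Markov's inequality with $r=2\lambda$:
\begin{equation}\label{eq:markov}
\|X\|_r\le a\sqrt r\ \text{ for all } r\ge2
\quad\Longrightarrow\quad
\Prob\bigl(|X|>a\sqrt{2e\lambda}\bigr)\le e^{-\lambda}\ \text{ for all }\lambda\ge1 .
\end{equation}

\subsection{Analysis for the Hessian Inverse Approximation}\label{sec:inner}
\subsubsection{Approximation Bound}
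\begin{theorem}\label{thm:hess}
Let Assumptions~\ref{as:l} and~\ref{as:unbiased}--\ref{as:spec} hold, let $\delta\in(0,1)$, and let $T\ge\tau\log(e/\delta)$. For each $k$, conditionally on the earlier outer iterations, with probability at least $1-\delta$ the matrix $I_k$ is invertible and
\[
\|A_k-H_k^{-1}\|\le\frac1\mu\sqrt{\frac{\tau\log(e/\delta)}{T}} .
\]
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:hess}}
Condition on the earlier outer iterations, which fixes $v_k$ and $\theta_k^0$. In Steps~1 and~2 we drop $k$ and $v_k$ from the notation. Let $r\ge2$.

\paragraph{Step 1: The SGD error.}
We run the usual mean-square recursion in $L^r$.
\begin{lemma}\label{lem:sgd}
For $0\le t\le T$, we have $\displaystyle\|\theta^t-\theta^*\|_r\le\frac{3G}{\mu}\sqrt{\frac{r}{t+8\kappa^2}}$.
\end{lemma}
\begin{proof}
Write $x_t=\theta^t-\theta^*$, $s=t+8\kappa^2$ and $b=9rG^2/\mu^2$. Since projection is nonexpansive, $|x_{t+1}|\le|X+Y|$, where
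\[
X=x_t-\eta_t\nabla_\theta\ell(\theta^t),\qquad Y=\eta_t\bigl(\nabla_\theta\ell(\theta^t)-g^t\bigr).
\]
Here $\E[Y\mid X]=0$ and $|Y|\le\eta_tG$. Strong convexity, smoothness and $\eta_t\le\mu/L^2$ give
\[
|X|^2\le(1-2\mu\eta_t+L^2\eta_t^2)|x_t|^2\le(1-\mu\eta_t)|x_t|^2 .
\]
As $\eta_t=4/(\mu s)$, Lemma~\ref{lem:pyth} yields
\[
\|x_{t+1}\|_r^2\le\Bigl(1-\frac4s\Bigr)\|x_t\|_r^2+\frac{2b}{s^2}.
\]
If $\|x_t\|_r^2\le b/s$, the right side is at most $b(s-2)/s^2\le b/(s+1)$. The induction starts because $|x_0|^2\le4R^2\le G^2/L^2\le b/(8\kappa^2)$.
\end{proof}

\paragraph{Step 2: Averages along the trajectory.}
One estimate covers both $I_k$ and $L_k$.
\begin{lemma}\label{lem:avg}
Let $h(\theta,\xi)$ take values in a Euclidean space. Suppose that $|h|\le B$ and that $\bar h(\theta):=\E_{\xi\sim q}h(\theta,\xi)$ is $\Lambda$-Lipschitz on $\Theta$. Then
\[
\Bigl\|\frac1T\sum_{t=0}^{T-1}h(\theta^t,\xi^t)-\bar h(\theta^*)\Bigr\|_r\le\Bigl(2B+\frac{6G\Lambda}{\mu}\Bigr)\sqrt{\frac rT}.
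\]
\end{lemma}
\begin{proof}
The terms $h(\theta^t,\xi^t)-\bar h(\theta^t)$ are martingale differences bounded by $2B$. Adding them one at a time with Lemma~\ref{lem:pyth} shows that their sum has $L^r$ norm at most $2B\sqrt{rT}$. For the remaining terms, Lemma~\ref{lem:sgd} gives
\[
\sum_{t=0}^{T-1}\|\bar h(\theta^t)-\bar h(\theta^*)\|_r\le\frac{3G\Lambda}{\mu}\sum_{t=0}^{T-1}\sqrt{\frac r{t+1}}\le\frac{6G\Lambda}{\mu}\sqrt{rT}.
\]
Add the two bounds and divide by $T$.
\end{proof}

\paragraph{Step 3: The EFIM and its inverse.}
Take $h=gg^\top$ with $g=\nabla_\theta l$. Then $\bar h(\theta_k^*)=H_k$ by Lemma~\ref{lem:basic}. Since $|gg^\top|=|g|^2$ and $|gg^\top-\tilde g\tilde g^\top|\le(|g|+|\tilde g|)|g-\tilde g|$, Lemma~\ref{lem:avg} applies with $B=G^2$ and $\Lambda=2GL$:
\begin{equation}\label{eq:efim}
\|I_k-H_k\|_r\le14\kappa G^2\sqrt{r/T}.
\end{equation}
By~\eqref{eq:markov} and $14\sqrt{2e}<33$,
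\begin{equation}\label{eq:tail}
\Prob\Bigl(|I_k-H_k|>\frac\mu2\sqrt{\frac{\tau\lambda}{T}}\Bigr)\le e^{-\lambda}\qquad(\lambda\ge1).
\end{equation}
Take $\lambda=\log(e/\delta)\le T/\tau$. Outside the event in~\eqref{eq:tail} we have $\lambda_{\min}(I_k)\ge\lambda_{\min}(H_k)-\mu/2\ge\mu/2$, and so
\[
\|A_k-H_k^{-1}\|=\|A_k(H_k-I_k)H_k^{-1}\|\le\frac{2}{\mu^2}|I_k-H_k|\le\frac1\mu\sqrt{\frac{\tau\lambda}T}.
\]
This proves Theorem~\ref{thm:hess}.\qed

\subsection{Analysis for the NHGD Convergence Rate}
\subsubsection{Convergence Rate}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:l}--\ref{as:spec} hold, let $\delta\in(0,1)$, and let $T\ge\tau\log(eK/\delta)$. With probability at least $1-\delta$, the matrices $I_1,\dots,I_K$ are invertible and
\[
\frac1K\sum_{k=1}^K|\nabla\Phi(v_k)|^2\le\frac{8L_v(\Phi(v_1)-\Phi^*)}{K}+\frac{2eC^2\log(e/\delta)}{T},
\]
where
\[
C:=\frac{3G}{\mu}(L_{f_v}+2\kappa L_{f_\theta})+\frac{D_1}{\mu}\Bigl(2L+\frac{6GL_{\ell_{\theta,v}}}{\mu}+28\kappa^2G^2\Bigr).
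\]
In particular, the average is at most $\epsilon$ for suitable $K=\cO(\epsilon^{-1})$ and $T=\cO(\epsilon^{-1}\log(e/\delta))$, which uses $\cO(\epsilon^{-2}\log(e/\delta))$ samples.
\end{theorem}

\begin{remark}[The condition on $T$]\label{rem:threshold}
\citet{kong} state their two theorems for $T\ge T_0(\delta)$ and $T\ge T_1(\delta)$. The last step of their second proof substitutes $\delta'=2\delta/(K(K+5))$ for $\delta$, so that proof requires $T\ge T_1(\delta')$. Our conditions are weaker than $T\ge T_0(\delta)$ and $T\ge T_1(\delta')$, respectively. Under the printed condition $T\ge T_1(\delta)$, Theorem~\ref{thm:main} covers every $K\le e^{2T/(3\tau)}$; for larger $K$, the original rate $\log(KT/\delta)/T$ is bounded away from zero.

An exponential limit on $K$ is necessary, because in a longer run some $I_k$ can be singular with probability close to one. If instead $A_k$ is warm-started from $A_{k-1}$, it always exists, and our rate holds for all $K$ under the printed condition. Appendix~\ref{app:threshold} proves these claims. It is not used in the proofs of the theorems.
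\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Step 1: Descent.}
Let $e_k=\hg(v_k)-\nabla\Phi(v_k)$. Since $\alpha L_v\le1$, smoothness gives
\[
\Phi(v_{k+1})-\Phi(v_k)\le-\alpha\langle\nabla\Phi(v_k),\hg(v_k)\rangle+\frac\alpha2|\hg(v_k)|^2
=\frac\alpha2\bigl(|e_k|^2-|\nabla\Phi(v_k)|^2\bigr).
\]
Summing over $k$,
\begin{equation}\label{eq:descent}
\frac1K\sum_{k=1}^K|\nabla\Phi(v_k)|^2\le\frac{8L_v(\Phi(v_1)-\Phi^*)}{K}+\frac1K\sum_{k=1}^K|e_k|^2 .
\end{equation}

\paragraph{Step 2: The error of one outer iteration.}
Let $u_k=H_k^{-1}\nabla_\theta f(v_k,\theta_k^*)$, so that $|u_k|\le D_1/\mu$. Let $\Delta_v=\nabla_vf(v_k,\theta_k^T)-\nabla_vf(v_k,\theta_k^*)$, and define $\Delta_\theta$ in the same way from $\nabla_\theta f$. When $A_k$ is invertible, substituting $\nabla_\theta f(v_k,\theta_k^T)=H_ku_k+\Delta_\theta$ gives
\begin{equation}\label{eq:identity}
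e_k=\Delta_v-(L_k-J_k)^\top u_k-L_k^\top A_k\bigl(\Delta_\theta-(A_k^{-1}-H_k)u_k\bigr).
\end{equation}
Call iteration $k$ \emph{good} if $|I_k-H_k|\le\mu/2$. In that case $I_k$ is invertible and $\|L_k^\top A_k\|\le L\cdot2/\mu=2\kappa$. Hence $|e_k|\le Z_k$, where
\[
Z_k:=(L_{f_v}+2\kappa L_{f_\theta})\,|\theta_k^T-\theta_k^*|+|(L_k-J_k)^\top u_k|+\frac{2\kappa D_1}{\mu}\,|I_k-H_k| .
\]

The variable $Z_k$ is defined whether or not $k$ is good. To bound it, condition on the earlier outer iterations, which fixes $u_k$. Lemma~\ref{lem:sgd} bounds the first term, and~\eqref{eq:efim} bounds the third. For the second, apply Lemma~\ref{lem:avg} to the vector $h=(\nabla^2_{\theta,v}l)^\top u_k$, with $B=LD_1/\mu$ and $\Lambda=L_{\ell_{\theta,v}}D_1/\mu$. The three bounds add up to
\[
\|Z_k\|_r\le C\sqrt{r/T}\qquad(r\ge2).
\]
The right side is deterministic, so this also holds without conditioning.

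\paragraph{Step 3: Averaging over the outer iterations.}
Let $W=(\frac1K\sum_kZ_k^2)^{1/2}$. The triangle inequality in $L^{r/2}$ gives $\|W\|_r^2\le\frac1K\sum_k\|Z_k\|_r^2\le C^2r/T$. By~\eqref{eq:markov},
\begin{equation}\label{eq:W}
\frac1K\sum_{k=1}^KZ_k^2\le\frac{2eC^2\log(e/\delta)}{T}\qquad\text{with probability at least }1-\delta/e .
\end{equation}
By~\eqref{eq:tail} with $\lambda=T/\tau$, all $K$ iterations are good except with probability at most $Ke^{-T/\tau}\le\delta/e$. When both events occur, insert $|e_k|\le Z_k$ and~\eqref{eq:W} into~\eqref{eq:descent}. This proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}
The high-probability guarantees for NHGD follow from one $L^r$ inequality, applied to the SGD recursion and to averages along its trajectory. Since errors are added as norms, the number of terms does not enter the logarithm in the rate. The outer iterations decouple because $\Theta$ is bounded and $T$ grows with the target accuracy. Single-loop variants lack the second property, and we do not know whether they admit an equally short analysis.

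\appendix
\section{Proofs of the Auxiliary Lemmas}\label{app:aux}
\subsection{Proof of Lemma~\ref{lem:basic}}
Fix $v$ and write $\theta^*=\theta^*(v)$. By Assumption~\ref{as:spec},
\begin{equation}\label{eq:norm}
\E_{\xi\sim q}\,e^{\,l(v,\theta^*,\xi)-l(v,\theta,\xi)}=\int p(\xi;v,\theta)\,d\xi=1\qquad(\theta\in\Theta).
\end{equation}
By Assumptions~\ref{as:l} and~\ref{as:noise}, the exponential and its first two $\theta$-derivatives are bounded on $\Theta$, uniformly in $\xi$. We may therefore differentiate twice under the expectation in the interior of $\Theta$, and the resulting identities extend to the boundary by continuity. At $\theta^*$ they read $\E\nabla_\theta l=0$ and $\E[\nabla_\theta l\,\nabla_\theta l^\top-\nabla^2_{\theta,\theta}l]=0$, as claimed. It follows that $|\nabla_\theta l|\le C_1+L|\theta-\theta^*|\le G$.

Since $\nabla_\theta\ell(v,\theta^*(v))=0$ for all $v$, strong convexity and smoothness give
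\[
\mu|\theta^*(v')-\theta^*(v)|\le|\nabla_\theta\ell(v,\theta^*(v'))|\le L|v'-v|.
\]
So $\theta^*$ is $\kappa$-Lipschitz. Expanding $\nabla_\theta\ell(v',\theta^*(v'))=0$ to first order about $v$ shows that $\theta^*$ has derivative $-H^{-1}J$, which gives~\eqref{eq:hypergrad}. As functions of $v$, the factors $J$, $H^{-1}$ and $\nabla_\theta f$ in~\eqref{eq:hypergrad} are bounded by $L$, $1/\mu$ and $D_1$, and have Lipschitz constants
\[
\bar L_{\ell_{\theta,v}}+\kappa L_{\ell_{\theta,v}},\qquad
(\bar L_{\ell_{\theta,\theta}}+\kappa L_{\ell_{\theta,\theta}})/\mu^2,\qquad
\bar L_{f_\theta}+\kappa L_{f_\theta}.
\]
The term $\nabla_vf$ has Lipschitz constant $\bar L_{f_v}+\kappa L_{f_v}$. The product rule gives $L_v$.\qed

\subsection{Proof of Lemma~\ref{lem:pyth}}
We may assume $\|X\|_r>0$. The function $x\mapsto|x|^r$ is convex and $C^2$, with gradient $r|x|^{r-2}x$ and Hessian of norm at most $r(r-1)|x|^{r-2}$. Hence $N(s):=\E|X+sY|^r$ is convex and $N'(0)=r\E[|X|^{r-2}\langle X,Y\rangle]=0$. In particular $N\ge N(0)>0$. By H\"older's inequality,
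\[
N''(s)\le r(r-1)\,\E\bigl[|X+sY|^{r-2}|Y|^2\bigr]\le r(r-1)\,N(s)^{1-2/r}\,\|Y\|_r^2 .
\]
Put $\phi=N^{2/r}$. Then $\phi'(0)=0$, and since $2/r\le1$, we have $\phi''\le\frac2rN^{2/r-1}N''\le2(r-1)\|Y\|_r^2$. Taylor's theorem gives $\phi(1)\le\phi(0)+(r-1)\|Y\|_r^2$.\qed

\section{Details on the Inner-loop Length}\label{app:threshold}
This appendix justifies Remark~\ref{rem:threshold}.

\subsection{Comparison with the Original Conditions}
In \citet{kong}, $T_1(\delta)\ge T_0(\delta)$, and $T_0(\delta)$ is the least $t$ with $\gamma(t,\delta)\le\mu/2$. Their $\gamma(t,\delta)$ is a sum of positive terms, one of which equals
\[
128\sqrt{2\beta}\,\kappa^2(C_1+LR)^2\sqrt{\log(e(t+1)/\delta)/t},\qquad \beta=\max\{2C_b^2,C_a^2\}.
\]
Here $C_a$ and $C_b$ are absolute constants. The constant $C_b$ is such that the bounds $\|X\|_r\le a\sqrt r$, $r\ge1$, imply $\E e^{sX^2}\le e^{sC_b^2a^2}$ for small $s>0$. Taking $X\equiv a$ shows $C_b\ge1$, so $\beta\ge2$. As $C_1+LR\ge G/2$, we get $\gamma(t,\delta)\ge64\kappa G^2\sqrt{\log(e(t+1)/\delta)/t}$. Since $128^2\ge3\cdot66^2$ and $t/\log(e(t+1)/\delta)$ increases with $t$, every $T\ge T_0(\delta)$ satisfies
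\begin{equation}\label{eq:printed}
T\ge3\tau\log\bigl(e(T+1)/\delta\bigr).
\end{equation}
This implies the condition of Theorem~\ref{thm:hess}, and that of Theorem~\ref{thm:main} when $\tau\log K\le2T/3$. With $\delta'\le\delta/K$ in place of $\delta$, it implies the condition of Theorem~\ref{thm:main} for every $K$.

\subsection{The Exact EFIM Inverse Requires $T=\Omega(\log K)$}
Let $d_1=d_2=1$, $\Theta=[-\frac18,\frac18]$ and $f=v^2/2$. Let $p(\cdot\,;v,\theta)$ be the binomial law with two trials and success probability $\frac38+\theta$, and let $q$ be this law at $\theta=0$. All the assumptions hold on $\Theta$, with $\mu=2$ and $L=32$.\footnote{They cannot be imposed on all of $\R^{d_2}$ for any model. Otherwise~\eqref{eq:norm} at $\theta=\theta^*+x$ and strong convexity would give $1\le\exp(C_1|x|-\mu|x|^2/2)$ for every $x$.}

A sample $\xi=2$ has $\nabla_\theta l\le-4$ on $\Theta$. So $m=\lceil1/(16\eta_0)\rceil$ outer iterations in which every sample is $2$ drive $\theta$ to $\frac18$ from any start. At that point a sample $\xi=1$ has zero gradient. If every sample of the next outer iteration is $1$, its EFIM is therefore zero. Since $q(1),q(2)>\frac18$, disjoint blocks of $m+1$ outer iterations show this pattern independently, each with probability at least $8^{-(m+1)T}$. Thus
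\[
\Prob(I_1,\dots,I_K\text{ are invertible})\le\exp\bigl(-8^{-(m+1)T}\lfloor K/(m+1)\rfloor\bigr).
\]
This probability can stay bounded away from zero as $K\to\infty$ only if $T=\Omega(\log K)$.

\subsection{The Warm-started Inverse Allows Every $K$}
The pseudocode of \citet{kong} starts a Sherman--Morrison recursion from $A_{k-1}$. Its step $t=0$ divides by zero, and their analysis uses $A_k=I_k^{-1}$, as we did. If the counter of that recursion is instead shifted from $t$ to $t+1$, the warm start is kept and the result is
\begin{equation}\label{eq:warm}
A_k^{-1}=\frac{A_{k-1}^{-1}+TI_k}{T+1},\qquad A_0\succ0\text{ given}.
\end{equation}

\begin{proposition}
Let Assumptions~\ref{as:l}--\ref{as:spec} hold, let $\delta\in(0,1)$, and let $T$ satisfy~\eqref{eq:printed}. Run NHGD with $A_k$ given by~\eqref{eq:warm}. For every $K\ge1$, with probability at least $1-\delta$,
\[
\frac1K\sum_{k=1}^K|\nabla\Phi(v_k)|^2=\cO\Bigl(\frac1K+\frac{\log(e/\delta)}{T}\Bigr).
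\]
The implied constant may depend on $A_0$, but not on $K$, $T$ or $\delta$.
\end{proposition}
\begin{proof}
The relations~\eqref{eq:tail}--\eqref{eq:W} remain valid, since their proofs do not use the choice of $A_k$. Let $E_k$ be the event that iteration $k$ is not good. Outside $E_k$, \eqref{eq:warm} gives $\|A_k\|\le4/\mu$. By induction $\|A_k^{-1}\|\le\max\{\|A_0^{-1}\|,G^2\}$, so $\|A_k^{-1}-I_k\|=\cO(1/T)$. Now~\eqref{eq:identity} gives $|e_k|\le(1+\frac\mu2\|A_k\|)(Z_k+\cO(1/T))$. Each $Z_k$ is bounded by a constant, so
\begin{equation}\label{eq:warmerr}
|e_k|^2=\cO\bigl(Z_k^2+T^{-2}+\|A_k\|^2\mathbf 1_{E_k}\bigr).
\end{equation}

We always have $\|A_k\|\le(T+1)\|A_{k-1}\|$. By~\eqref{eq:tail} and~\eqref{eq:printed}, the probability of $E_k$ given the earlier iterations is at most $e^{-T/\tau}\le\delta/(2(T+1)^3)$. Hence
\[
\E\bigl[\|A_k\|^2\mathbf 1_{E_k}\bigr]\le\frac{\delta}{2T}\,\E\|A_{k-1}\|^2,
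\qquad\text{and so}\qquad
\E\|A_k\|^2\le\frac{16}{\mu^2}+\frac12\,\E\|A_{k-1}\|^2 .
\]
The second inequality keeps $\E\|A_k\|^2$ at most $\max\{\|A_0\|^2,32/\mu^2\}$. By the first, $\frac1K\sum_k\|A_k\|^2\mathbf 1_{E_k}$ then has mean $\cO(\delta/T)$, so it is $\cO(1/T)$ with probability at least $1-\delta/2$. Combine this with~\eqref{eq:W}, \eqref{eq:warmerr} and~\eqref{eq:descent}.
\end{proof}

\end{document}
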